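\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}

\title{An elementary proof of identifiability\\ under discrete unmeasured confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Burauel, Eberhardt and Besserve showed that a piecewise affine causal mechanism with Gaussian mixture noise can be identified in spite of a hidden discrete confounder. Their proof rests on the identifiability theory of Kivva et al.\ for deep generative models. We give a short, self-contained proof that never matches mixture components or compares neighboring affine pieces. After whitening, the map between two candidate latent spaces is an isometry, so it is affine. It cannot add a linear function of the cause's noise to the effect's noise, because a discrete confounder shifts conditional means only by a bounded amount. The original statement omits a non-degeneracy condition, which we show to be necessary and sufficient for its conclusion. The same proof covers some continuous confounders.
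\end{abstract}

\section{Introduction}

When a cause $X$ and its effect $Y$ share a hidden common cause, the observed distribution generally does not determine $P(Y\mid \mathrm{do}(X))$. Burauel, Eberhardt and Besserve \cite[Theorem 3.4]{BEB} found a flexible model class in which it does: the mechanisms are piecewise affine, the noise is a Gaussian mixture, and the confounder acts on the mixture labels. Their argument takes from Kivva et al.\ \cite{Kivva} the fact that the latent variables and their mixture components are determined up to an affine map. It then restricts this map by comparing the covariances of matched components. Most of the work lies in the imported result.

We prove the whole theorem, including the affine identifiability it needs, from two observations. First, once the latent vectors of two competing models are whitened, every affine piece of the map between them is orthogonal. Neither the map nor its inverse can then increase a distance, so the map is an isometry. Second, the regression of the effect's noise on the cause's noise is bounded, whereas a non-zero linear function is not. Beyond basic probability and linear algebra, we use only the \emph{identity theorem}: two real-analytic functions on $\R^d$ that agree on a non-empty open set agree everywhere.

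The statement in \cite{BEB} needs one correction. As printed, it allows all components of the joint noise distribution to be degenerate, and in that case it is false (Proposition~\ref{prop:sharp}). We prove it in every other case, with any number of degenerate components.

\medskip\noindent\textbf{Notations.} The cause has dimension $n$, the effect has dimension $m$, and $d=n+m$. A tilde marks the objects of a fitted model. We write $\|\cdot\|$ for the Euclidean norm and $e_i$ for the standard basis vectors. Results of \cite{BEB} are numbered as in its arXiv version.

\section{Background}\label{sec:background}

\textbf{Cause-effect model.} The observed vector $W=(X,Y)$ arises from a latent vector $Z=(Z_X,Z_Y)$ in $\R^n\times\R^m$ through
\[
X:=f_X(Z_X),\qquad Y:=f_Y(X,Z_Y).
\]
Confounding is dependence between $Z_X$ and $Z_Y$. Following \cite{BEB}, we write $W=\Psi(Z)$, where
\begin{equation}\label{eq:Psi}
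\Psi(z_X,z_Y)=\bigl(f_X(z_X),\,f_Y(f_X(z_X),z_Y)\bigr).
\end{equation}

\noindent\textbf{Piecewise affine maps.} A map between Euclidean spaces is \emph{continuous piecewise affine} (CPA) if its domain is covered by finitely many closed convex polyhedra, the \emph{cells}, on each of which it agrees with an affine map, the \emph{branch} of that cell. We discard cells with empty interior; the others have a closed and dense union, so they still cover. Hence every branch of an injective CPA map $\R^d\to\R^d$ is invertible. Compositions and concatenations of CPA maps are CPA, by refining cells. The inverse of a CPA bijection is CPA, with the image cells and the inverse branches.

\section{Theoretical framework}

\subsection{General setting}

The following are the three assumptions of \cite{BEB}.

\begin{assumption}\label{as:fY}
The mechanism $f_Y:\R^n\times\R^m\to\R^m$ is CPA, and each map $f_Y(x,\cdot)$ is injective.
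\end{assumption}

\begin{assumption}\label{as:fX}
The mechanism $f_X$ is a CPA bijection of $\R^n$.
\end{assumption}

\begin{assumption}\label{as:mix}
There are labels $L$ and $Q$, with finitely many values, such that
\begin{equation}\label{eq:mix}
(Z_X,Z_Y)\mid (L,Q)=(l,q)\ \sim\ \N(\mu_l,\Sigma^X_l)\otimes\N(\nu_q,\Sigma^Y_q).
\end{equation}
For some $l$ with $P(L=l)>0$, the matrix $\Sigma^X_l$ is positive definite.
\end{assumption}

In \cite{BEB} the labels are drawn given a discrete confounder $H$. This does not restrict their joint law, since $H=(L,Q)$ is allowed. The \emph{components} of the model are the laws \eqref{eq:mix} with $P(L=l,Q=q)>0$. A component is \emph{non-degenerate} if both $\Sigma_l^X$ and $\Sigma_q^Y$ are positive definite.

By the first two assumptions, $\Psi$ is CPA and injective. A \emph{fitted model} is any second model that satisfies the assumptions and gives $W$ the same law as the ground truth does. Its numbers of cells and components are arbitrary. The recovered latent vector $\tilde Z=\tilde\Psi^{-1}(W)$ is defined almost surely and follows the fitted latent law.

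\subsection{Identifiability}

\begin{theorem}\label{thm:main}
Let the ground truth satisfy Assumptions~\ref{as:fY}--\ref{as:mix} and have at least one non-degenerate component. For every fitted model there are an invertible $m\times m$ matrix $S$ and a vector $b\in\R^m$ such that
\begin{equation}\label{eq:main}
f_Y(x,z_Y)=\tilde f_Y(x,Sz_Y+b)\ \text{ for all }x,z_Y,
\qquad\text{and}\qquad \tilde Z_Y=SZ_Y+b .
\end{equation}
\end{theorem}

\begin{proof}[Outline of the proof (given in full in Appendix~\ref{app:proofs})]
\textbf{(1)} Removing a Lebesgue-null set of observations deletes the degenerate components of both models. The latent densities are then analytic.

\textbf{(2)} The map $h=\tilde\Psi^{-1}\circ\Psi$ is a CPA bijection. By the identity theorem, each of its branches carries the entire law of $Z$ to that of $\tilde Z$. In whitened coordinates the branches are therefore orthogonal, so $h$ is an isometry and hence affine.

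\textbf{(3)} Write $\tilde Z_Y=UZ_X+SZ_Y+b$. Both $\E[Z_Y\mid X]$ and $\E[\tilde Z_Y\mid X]$ are averages of finitely many component means. So $UZ_X$ is bounded, which forces $U=0$.
\end{proof}

As a consequence, the mixture components of $Z_Y$ are identified up to the same affine map (Appendix~\ref{app:proofs}). The next result shows that Theorem~\ref{thm:main} covers every ground truth for which \cite[Theorem 3.4]{BEB} is true.

\begin{proposition}\label{prop:sharp}
If the ground truth satisfies Assumptions~\ref{as:fY}--\ref{as:mix} and all its components are degenerate, then some fitted model violates \eqref{eq:main} for every choice of $S$ and $b$.
\end{proposition}

Asking for \eqref{eq:main} only on the support of the data would not rescue the printed statement. Take $X=Z_X\sim\N(0,1)$, an independent $Z_Y$ uniform on $\{-1,0,1\}$, and $Y=\max(Z_Y,2Z_Y)$. The model with $\tilde Z_Y$ uniform on $\{-1,0,2\}$ and $Y=\tilde Z_Y$ fits exactly, yet $\tilde Z_Y$ is not an affine function of $Z_Y$.

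\medskip\noindent\textbf{Causal effects.} By \eqref{eq:main}, $f_Y(x,Z_Y)=\tilde f_Y(x,\tilde Z_Y)$ for every $x$. The two models thus have the same interventional distributions, and in particular
\[
\E[Y\mid\mathrm{do}(X=x)]=\E\bigl[\tilde f_Y(x,\tilde Z_Y)\bigr].
\]
This is the adjustment formula of \cite[Proposition 3.5]{BEB}. The correction does not affect it, because the positive density assumed there requires a non-degenerate component. Indeed, our condition is the hypothesis of \cite[Proposition 3.6]{BEB}.

\medskip\noindent\textbf{Other latent distributions.} The Gaussian mixture enters only in the first step of the proof. The other two steps give the following.

\begin{proposition}\label{prop:general}
Let two models satisfy Assumptions~\ref{as:fY} and \ref{as:fX} and give $W$ the same law. Then \eqref{eq:main} holds for some invertible $S$ and some $b$, provided that in each model
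\begin{itemize}
\item[(a)] $Z$ has finite second moments and a real-analytic density on $\R^d$, and
\item[(b)] $\E[Z_Y\mid Z_X]$ is almost surely bounded by a constant.
\end{itemize}
\end{proposition}

For example, (a) and (b) hold when $Z$ is a bounded function of an arbitrary, possibly continuous, confounder plus independent standard Gaussian noise. Both propositions are proved in Appendix~\ref{app:proofs}.

\section{Discussion}

The model, the theorem, the map \eqref{eq:Psi} and the use of the causal order to obtain a triangular matrix are due to \cite{BEB}. Continuing a density identity analytically from a single cell is the idea of Kivva et al.\ \cite{Kivva}, who also remark that their results extend to certain analytic exponential family mixtures. We keep these ideas and replace the rest of the earlier route as follows.

\begin{center}\small
\begin{tabular}{@{}p{0.20\linewidth}p{0.43\linewidth}p{0.29\linewidth}@{}}
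\toprule
Task & Earlier route & Present proof\\
\midrule
Constrain a branch & Match components by the identifiability of finite mixtures \cite[Appendix C]{Kivva} & Use the overall mean and covariance\\[3pt]
Show that all branches agree & Compare two branches across a shared facet, using the matched means and covariances \cite[Appendix D]{Kivva} & Apply the triangle inequality to $h$ and $h^{-1}$\\[3pt]
Show that $U=0$ & Match components again and compute their block covariances \cite[Appendix A]{BEB} & Take one conditional expectation\\
\bottomrule
\end{tabular}
\end{center}

Some of the replacements have precedents. For an isotropic Gaussian prior, Lopez et al.\ \cite{Lopez} constrain affine branches through the preservation of mean and covariance. Whitening makes this available for any analytic density with finite second moments. That a bijection preserving lengths in both directions is an isometry, and that Euclidean isometries are affine, is classical; Syrota et al.\ \cite{Syrota} use these facts to align smooth latent representations. Our last step is similar in spirit to identification at infinity in econometrics \cite{Chamberlain}.

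Later work extends \cite{Kivva} under additional hypotheses. Xu, Lachapelle and Magliacane \cite{Xu} allow all components to be degenerate, and obtain affine identifiability on the support under a genericity condition and a common-basis condition. Wu \cite{Wu} allows discontinuous and non-injective maps, under conditions that exclude symmetries of the mixture and coincidences among its transformed components. Both arguments match components, and Theorem~\ref{thm:main} assumes none of these conditions.

\medskip\noindent\textbf{Limitations.} The proof concerns exact equality of distributions. It uses analytic continuation and arbitrarily large values of $Z_X$, and gives no error bound for an approximate fit. Condition (b) cannot simply be dropped: for standard Gaussian $Z$ in $\R^2$ and $X=Z_X$, the mechanisms $Y=Z_Y$ and $Y=X+\tilde Z_Y$ with $\tilde Z_Y=Z_Y-Z_X$ yield the same observations but different causal effects.

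\section{Conclusion}

Identifiability in the model of \cite{BEB} has two separate sources. Analytic densities make a piecewise affine change of latent variables rigid, and bounded confounding removes the linear ambiguity that remains. Neither requires recovering the mixture. It would be useful to know whether the two arguments have quantitative versions for approximate fits.

\appendix
\section{Proofs of the results}\label{app:proofs}

\begin{lemma}\label{lem:rigid}
Let $Z$ and $\tilde Z$ have finite second moments and real-analytic densities $p$ and $\tilde p$ on $\R^d$. If $h$ is a CPA bijection of $\R^d$ and $\tilde Z=h(Z)$, then $h$ is affine.
\end{lemma}

\begin{proof}
Both vectors have densities, so their covariance matrices are invertible. After an affine change of coordinates on each side, both have mean $0$ and covariance $I$.

Let $g(z)=Az+c$ be the branch of $h$ on a cell $C$. Since $h$ is injective, $P(Z\in B)=P(\tilde Z\in g(B))$ for all Borel sets $B\subseteq C$. Therefore
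\[
p(z)=|\det A|\;\tilde p(Az+c)
\]
on the interior of $C$, and by the identity theorem on all of $\R^d$. This says that $AZ+c$ has the law of $\tilde Z$. Comparing means and covariances gives $c=0$ and $AA^\top=I$. So every branch of $h$ is linear and orthogonal.

A line segment splits into finitely many subsegments, each inside one cell, and $h$ preserves the length of each. The triangle inequality gives
\[
\|h(z)-h(z')\|\le\|z-z'\|\qquad\text{for all }z,z'.
\]
The branches of $h^{-1}$ are also orthogonal, so $h^{-1}$ obeys the same bound, and equality holds. As $h(0)=0$, polarization shows that $h$ preserves inner products. Hence the $h(e_i)$ form an orthonormal basis, and $h(z)=\sum_i\langle h(z),h(e_i)\rangle h(e_i)=\sum_i z_i\,h(e_i)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It suffices to find invertible matrices $T,S$ and vectors $a,b$ with
\begin{equation}\label{eq:goal}
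\Psi(z_X,z_Y)=\tilde\Psi(Tz_X+a,\;Sz_Y+b)\qquad\text{for all }z_X,z_Y .
\end{equation}
Indeed, applying $\tilde\Psi^{-1}$ then gives $\tilde Z_Y=SZ_Y+b$. For $z_X=f_X^{-1}(x)$, the first block of \eqref{eq:goal} reads $x=\tilde f_X(Tz_X+a)$, so the second reads $f_Y(x,z_Y)=\tilde f_Y(x,Sz_Y+b)$.

\medskip\noindent\textbf{Step 1}: \textit{Removing the degenerate components.}
Call a subset of $\R^d$ \emph{thin} if finitely many affine hyperplanes cover it. The maps $\Psi$ and $\tilde\Psi$ have finitely many branches, all invertible, so images and preimages of thin sets under them are thin. Map the support of each degenerate component of each model into the observation space, by $\Psi$ or $\tilde\Psi$ respectively, and let $D$ be the union of these images.

The set $D$ is thin. In either model, the event $W\notin D$ therefore has probability $1$ under a non-degenerate component, and it has probability $0$ under a degenerate one. By hypothesis its total probability is positive. Conditioning on it deletes the degenerate components of both models, rescales the other weights, and keeps the two laws of $W$ equal. Since \eqref{eq:goal} involves only $\Psi$ and $\tilde\Psi$, we may assume that all components are non-degenerate.

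Both latent laws now have analytic densities and finite second moments. Moreover, by \eqref{eq:mix},
\[
\bigl\|\E[Z_Y\mid Z_X]\bigr\|=\bigl\|\E[\nu_Q\mid Z_X]\bigr\|\le\max_q\|\nu_q\|,
\]
and likewise in the fitted model. These are properties (a) and (b) of Proposition~\ref{prop:general}, and we use nothing else about the latent laws.

\medskip\noindent\textbf{Step 2}: \textit{The change of latent variables is affine.}
An analytic density cannot vanish on a non-empty open set, so $Z$ has support $\R^d$. The image of $\Psi$ is a finite union of closed polyhedra. Being closed, it equals the support of $W$. The same holds for $\tilde\Psi$, so the two images coincide and $h=\tilde\Psi^{-1}\circ\Psi$ is a bijection of $\R^d$.

If $\Psi$ has branch $g$ on a cell $C$ and $\tilde\Psi$ has branch $\tilde g$ on a cell $\tilde C$, then $h=\tilde g^{-1}\circ g$ on the polyhedron $C\cap g^{-1}(\tilde g(\tilde C))$. These polyhedra cover $\R^d$, so $h$ is CPA. Since $\tilde Z=h(Z)$, Lemma~\ref{lem:rigid} shows that $h$ is affine.

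\medskip\noindent\textbf{Step 3}: \textit{Bounded confounding leaves no linear term.}
By \eqref{eq:Psi}, the first block of $h(z_X,z_Y)$ is $\tilde f_X^{-1}(f_X(z_X))$, which does not involve $z_Y$. Thus
\[
h(z_X,z_Y)=(Tz_X+a,\;Uz_X+Sz_Y+b),
\]
where $T$ and $S$ are invertible because $h$ is. In particular, conditioning on $\tilde Z_X$ is the same as conditioning on $Z_X$, and so
\[
UZ_X=\E[\tilde Z_Y\mid\tilde Z_X]-S\,\E[Z_Y\mid Z_X]-b\qquad\text{almost surely}.
\]
The right-hand side is bounded and $Z_X$ has support $\R^n$. Hence $U=0$, which is \eqref{eq:goal}.
\end{proof}

\noindent\textbf{Consequence for the mixture components.} By \eqref{eq:main}, the map $z_Y\mapsto Sz_Y+b$ sends the true mixture for $Z_Y$ to the fitted one. Once repeated components are merged, it also matches components and weights, because distinct Gaussian laws are linearly independent \cite{YS}. We recall the standard argument, which covers degenerate laws. Suppose that a finite sum $\sum_j c_j\N(\nu_j,\Sigma_j)$ vanishes, with distinct parameters and all $c_j\neq0$. Choose $v$ for which the pairs $(\alpha_j,\beta_j)=(v^\top\Sigma_jv,\,v^\top\nu_j)$ are distinct; this excludes only the zeros of finitely many non-zero polynomials. Integrating $\exp(t\,v^\top z_Y)$ gives $\sum_j c_j\exp(\alpha_jt^2/2+\beta_jt)=0$ for all $t$. But the term with the lexicographically largest pair dominates as $t\to\infty$, a contradiction.

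\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
The support of $Z$ is thin, so it misses some cube $\{z:\|z-z_0\|_\infty\le r\}$ with $r>0$. The function $\phi(z)=\frac12\max\{0,\,r-\|z-z_0\|_\infty\}$ is CPA and $\frac12$-Lipschitz. Keep $f_X$ and the latent law, and set
\[
\tilde f_Y(x,z_Y)=f_Y\bigl(x,\;z_Y+\phi(f_X^{-1}(x),z_Y)\,e_1\bigr).
\]
This map is CPA, and it is injective in $z_Y$ by the Lipschitz bound. As $\phi(Z)=0$ almost surely, it defines a fitted model. If \eqref{eq:main} held, the injectivity of $f_Y(x,\cdot)$ would give
\[
z_Y=Sz_Y+b+\phi(z_X,Sz_Y+b)\,e_1\qquad\text{for all }z_X,z_Y .
\]
For large $\|z_X\|$ the last term vanishes, so $S=I$ and $b=0$. Then $\phi$ vanishes everywhere, contradicting $\phi(z_0)=r/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
Steps 2 and 3 above use only Assumptions~\ref{as:fY} and \ref{as:fX} and properties (a) and (b). They give \eqref{eq:goal}, and hence \eqref{eq:main}.
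\end{proof}

\end{document}
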